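# The Cost of a Junction in the Booby Trap Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the booby trap game of Lidbetter and Lin, a defender plants $k$ traps on a network of length 1. An attacker takes a connected subset and earns its length if it contains no trap. On a line or a circle the value is $1/(4k)$. We ask how many traps a junction costs the defender, and answer the question for large $k$. For every fixed network, the value is

$$\frac1{4k}+\frac1{4k^2}\sum_v\delta(\deg v)+O(k^{-3}),$$

where the sum is over the nodes and the cost $\delta(d)$ does not depend on the network. This cost is zero for $d\le3$ and positive for $d\ge4$. We characterize it by a minimax problem, compute it exactly for $d\le5$, and show that it tends to $1-\sqrt e/2$, with the sharp rate of convergence. We also show that on a tree, for all $k$ above an explicit threshold, the attacker can play optimally by randomizing over the parts of a single partition if and only if no node has degree greater than 3.

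## 1 Introduction

We study a game in which a defender hides $k$ booby traps on a network of length 1, and an attacker chooses a connected part of the network. The attacker collects the length of that part, unless it contains a trap, in which case he collects nothing. One may think of a guard who installs concealed sensors along a system of corridors. In a single corridor she should space them evenly with a random offset, which holds the attacker to $1/(4k)$. Where several corridors meet, however, the attacker can advance a short way down each of them. Does the guard need extra sensors because of this, and if so, how many?

Lidbetter and Lin (2024) introduced the game and solved it for every $k$ on a line and on a circle. They also solved its Euclidean counterpart, whose value is asymptotic to $1/(ek)$. For branching networks they concentrated on one trap, and conjectured that on a tree the attacker should randomize over the parts of a single partition. Rostami (2026) proved this conjecture and found the worst-case loss from using a partition against one trap on a general network. That paper also shows that with two traps, overlapping sets can beat every partition on a tree. As far as we know, the effect of a junction on the value for large $k$ has not been studied.

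We show that each node has a price, measured in traps, which depends only on its degree. Let $V_k$ be the value, let $\Delta$ be the sum of the prices $\delta(\deg v)$, and let $R$ be the sum of the reciprocals of the arc lengths. If every arc has length at least $23/k$, then

$$k-\Delta\ \le\ \frac1{4V_k}\ \le\ k-\Delta+\frac{R}{3k}.$$

Thus a fixed network behaves like a line defended by $k-\Delta$ traps, with an error of $O(1/k)$ traps. The arc lengths, and the way in which the nodes are joined, affect only the error. The prices are as follows.

| $d$ | $1,2,3$ | $4$ | $5$ | $d\to\infty$ |
|---|---|---|---|---|
| $\delta(d)$ | $0$ | $1-\frac{2\sqrt6}{5}\approx0.0202$ | $1-\frac{5\sqrt3}{9}\approx0.0377$ | $1-\frac{\sqrt e}{2}\approx0.1756$ |

The change between degrees 3 and 4 also decides whether partitions remain optimal on trees when there are many traps. For $k\ge23R$, a partition strategy is optimal on a tree exactly when the maximum degree is at most 3.

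The game belongs to the field of search games, surveyed by Alpern and Gal (2003). Our analysis of a junction is a problem of extremal negative dependence, a subject reviewed by Puccetti and Wang (2015). We borrow several tools. The defender uses systematic sampling (Madow, 1949), Latin hypercube sampling (McKay et al., 1979), antithetic pairs (Hammersley and Morton, 1956), and an interpolation from Brenier's (1989) work on incompressible flows. On trees we use the duality between packing and piercing subtrees (Frank, 1976; Bárány et al., 1986), which Rostami (2026) has applied to one trap.

Section 2 studies a single junction and defines $\delta(d)$. Section 3 proves the bounds for general networks. Section 4 treats partition strategies on trees, and Section 5 discusses what remains open.

## 2 Booby Trap Game at a Junction

Suppose that $d$ long arcs meet at a node, and that each carries traps one unit apart with a uniformly random offset. The distance $U_i$ from the node to the first trap on arc $i$ is uniform on $[0,1]$, but the defender may choose the joint distribution of $U=(U_1,\dots,U_d)$. The attacker takes the node and the first $u_i$ units of arc $i$, for each $i$. Define

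$$g(U)=\max_{u\in[0,1]^d}\Big(\sum_i u_i\Big)P(U>u),\qquad M_d=\min_U g(U),$$

where $U>u$ means that $U_i>u_i$ for all $i$, and the minimum is over all random vectors with uniform coordinates.

**Lemma 1.** The minimum is attained, and $1/4=M_1\le M_2\le\cdots$. Moreover, $M_d<1/e$ for every $d$.

*Proof.* The distributions with uniform coordinates form a weakly compact set, on which $P(U>u)$ is continuous for each $u$. Hence $g$ is lower semicontinuous and attains its minimum. Clearly $M_1=1/4$, and deleting a coordinate cannot increase $g$. Independent coordinates give

$$g(U)\le\max_{0\le x\le d}x(1-x/d)^d=\Big(\frac d{d+1}\Big)^{d+1}<\frac1e.\qquad\Box$$

The *cost* of a node of degree $d$ is

$$\delta(d)=1-\frac1{2\sqrt{M_d}}.\tag{1}$$

To see where this formula comes from, let the defender trap the node itself with probability $1-q$, and arrange that otherwise all the first traps lie within distance $q$. This multiplies both the attacker's reach and his chance of survival by $q$. His payoff becomes $q^2M_d$, which equals the payoff $1/4$ on a line when $1-q=\delta(d)$.

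In the rest of this section we use the thresholds $n_i=du_i$, and write $s=\sum_i n_i$, $b_i=d-i+1$ and $t_+=\max\{t,0\}$. Let $N(x)$ be the number of indices $i$ with $dU_i\le x$, so that $E N(x)=x$ for $0\le x\le d$.

Suppose the attacker assigns thresholds $n_1\ge\dots\ge n_d$ to the arcs in a uniformly random order. When the $i$th threshold is assigned, $b_i$ arcs remain. If he has survived so far, these include all $N(n_i)$ arcs on which this threshold is fatal. His survival probability given $U$ is therefore

$$F(n)=\prod_{i=1}^d\Big(1-\frac{N(n_i)}{b_i}\Big)_+,\qquad\text{and so}\qquad g(U)\ge\frac sd\,EF(n).\tag{2}$$

If $U$ is exchangeable, then $EF(n)=P(dU>n)$.

### 2.1 Defender's Latin Hypercube Strategy

Let $\xi_1,\dots,\xi_d$ be independent and uniform on $[0,1]$, and let $\pi$ be an independent, uniformly random permutation. The *Latin hypercube strategy* is given by $dU_i=\pi(i)-1+\xi_{\pi(i)}$. Its payoffs can be expressed through the function

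$$\Phi(n)=\frac sd\prod_{i=1}^d\Big(1-\frac{n_i}{b_i}\Big)_+.$$

**Lemma 2.** Against the Latin hypercube strategy, any thresholds $n\in[0,d]^d$ earn $\Phi(n')$ for some $n'\in[0,d]^d$ with $n'_1\ge\max_i n_i$.

*Proof.* Given $\pi$, the survival probability is $\prod_i\min\{1,(\pi(i)-n_i)_+\}$. As $n_i$ ranges over $[j-1,j]$, the $i$th factor is constant unless $\pi(i)=j$, in which case it is affine. If two thresholds both range over $[j-1,j]$, then $P(dU>n)$ is thus an affine and symmetric function of the pair. It depends on them only through their sum.

Whenever two thresholds lie in the same open interval $(j-1,j)$, move them apart, preserving their sum, until one is an integer. This preserves the payoff and does not decrease the largest threshold. After finitely many steps, each such interval contains at most one threshold. Let $n'$ be the resulting vector in nonincreasing order.

The variables $N(n'_i)$ are now independent, and $N(n'_i)$ takes only the values $\lfloor n'_i\rfloor$ and $\lceil n'_i\rceil$. The function $(1-x/b_i)_+$ is affine between consecutive integers, so taking the expectation in (2) gives the result. $\Box$

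Wherever $\Phi$ is positive, we have

$$\frac{\partial\log\Phi}{\partial n_i}=\frac1s-\frac1{b_i-n_i}.\tag{3}$$

**Corollary 3.** Let $r$ be the least positive integer with $r(r+3)\ge2d$, and let $\sigma=r(2d-r+1)/(2r+2)$. Then

$$M_d\le A_d:=\frac\sigma d\prod_{i=1}^r\frac\sigma{b_i}.$$

*Proof.* The inequalities $(r-1)(r+2)\le2d\le r(r+3)$ are equivalent to $d-r\le\sigma\le d-r+1$. Hence the vector $n_i=(b_i-\sigma)_+$ vanishes for $i>r$ and has sum $\sigma$. At this vector, (3) is zero for $i\le r$ and nonpositive for $i>r$. Since $\log\Phi$ is concave, the vector maximizes $\Phi$, and the maximum is $A_d$. Now apply Lemma 2. $\Box$

### 2.2 Junctions of Small Degree

For $d=3$ and $d=4$, the defender can improve the Latin hypercube strategy by taking $\xi_2=1-\xi_1$ and leaving everything else unchanged. We call this the *reflected strategy*.

**Lemma 4.** Let $U$ be the reflected strategy, and write $x=\sum_i u_i$.

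(a) If $d=3$, then $P(U>u)\le1-x$ for $x\le2/3$, and $xP(U>u)\le2/9$ for $x\ge2/3$.

(b) If $d=4$, then $g(U)\le25/96$.

*Proof.* First suppose that all $n_i\le2$. Only the two traps at positions $\xi_1$ and $2-\xi_1$ can be hit. A given pair of arcs $i,l$ receives these two traps with probability $2/(d(d-1))$, and both are then hit with probability $(n_i+n_l-2)_+/2$. By inclusion and exclusion,

$$P(U>u)=1-\frac sd+\frac1{d(d-1)}\sum_{i<l}(n_i+n_l-2)_+.$$

This is convex in $n$. For fixed $s$, it is therefore largest when $j=\lfloor s/2\rfloor$ thresholds equal 2 and at most one other is positive. The sum is then $j(s-j-1)$. If $j\ge d-1$, the probability is zero. Otherwise,

$$P(U>u)\le\frac{(d-1-j)(d+j-s)}{d(d-1)},\qquad\text{so}\qquad xP(U>u)\le\frac{(d-1-j)(d+j)^2}{4d^2(d-1)}.$$

For $s\le2$ the first bound is $1-x$. For $d=3$ and $j=1$ the second bound is $2/9$. For $d=4$ and $j=0,1,2$ it is $1/4$, $25/96$ and $3/16$, respectively.

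Next suppose that some $n_i>2$. Given $\pi$, reflection replaces a product $\alpha\beta$ of two survival probabilities by $(\alpha+\beta-1)_+\le\alpha\beta$. By Lemma 2, the payoff is at most $\Phi(n')$ for some $n'$ with $n'_1>2$, and we may assume that $\Phi(n')>0$. By (3), lowering a coordinate does not decrease $\Phi$ while $b_i-n'_i\le2\le s$. We may thus lower $n'_1$ to 2 and the last two coordinates to 0. It remains to observe that

$$\Phi(2,0,0)=\frac29,\qquad\Phi(2,t,0,0)=\frac{(2+t)(3-t)}{24}\le\frac{25}{96}.\qquad\Box$$

**Theorem 5.** We have $M_1=M_2=M_3=1/4$, $M_4=25/96$ and $M_5=27/100$. In particular, $\delta(d)=0$ if and only if $d\le3$.

*Proof.* Lemmas 1 and 4(a) settle $d\le3$. Lemma 4(b) gives the upper bound for $d=4$. For $d=5$, Corollary 3 applies with $r=2$ and $\sigma=3$, and gives $A_5=27/100$.

For the lower bounds, let $U$ be arbitrary, and let the attacker use the threshold $x=(d+1)/4$ on two random arcs and 0 on the others. Put $K=d-N(x)$. Since $K$ is an integer, $(K-d+2)(K-d+1)\ge0$, or equivalently $K(K-1)\ge(d-2)(2K-d+1)$. By (2),

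$$g(U)\ge\frac{2x}d\cdot\frac{E[K(K-1)]}{d(d-1)}\ge\frac{2x(d-2)(d+1-2x)}{d^2(d-1)}=\frac{(d-2)(d+1)^2}{4d^2(d-1)}.$$

This equals $25/96$ for $d=4$ and $27/100$ for $d=5$. The last assertion follows because $M_d$ is nondecreasing. $\Box$

### 2.3 Junctions of Large Degree

The constants $M_d$ start at the constant $1/4$ of the line and approach the constant $1/e$ of the Euclidean game. The next result also shows that the Latin hypercube strategy is optimal up to $o(d^{-1/2})$.

**Theorem 6.** Let $\kappa=2\sqrt2/3$. As $d\to\infty$,

$$M_d=\frac1e\Big(1-\frac{\kappa+o(1)}{\sqrt d}\Big),\qquad\delta(d)=1-\frac{\sqrt e}2-\frac{\sqrt{2e}+o(1)}{6\sqrt d}.$$

*Proof.* We use one expansion for both bounds. Suppose that $r\sim\sqrt{2d}$ and that $x_i=r-i+o(\sqrt d)$, uniformly for $1\le i\le r$. Then

$$\begin{aligned}\sum_{i\le r}\log\Big(1-\frac{x_i}{b_i}\Big)&=-\frac1d\sum_i x_i-\frac1{d^2}\sum_i\Big((i-1)x_i+\frac{x_i^2}2\Big)+O(1/d)\\&=-\frac1d\sum_i x_i-\frac{\kappa+o(1)}{\sqrt d},\end{aligned}\tag{4}$$

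because $\sum_i(i-1)x_i$ and $\sum_i x_i^2/2$ are both asymptotic to $r^3/6$.

For the upper bound, apply (4) to the maximizer $x_i=b_i-\sigma$ in Corollary 3. Since $\sigma/d=1+O(d^{-1/2})$, we have $\log(\sigma/d)-\sigma/d=-1+O(1/d)$. Hence $\log A_d=-1-(\kappa+o(1))/\sqrt d$.

For the lower bound, let $U$ be optimal in dimension $d$. We first show that $N$ is concentrated. Fix $t>0$, put $j=\lceil\sqrt d/t\rceil$, and let the attacker use the threshold $d/j$ on $j$ random arcs. The variable $Z=jN(d/j)/d$ has mean 1. By Lemma 1 and (2),

$$\frac1e\ge E\Big(1-\frac{Zd}{j(d-j)}\Big)_+^{\,j}=Ee^{-Z}+o(1),$$

since the integrand, as a function of $Z\ge0$, converges uniformly to $e^{-Z}$. Thus $E[e^{-Z}-(2-Z)/e]\to0$. The function in brackets is nonnegative and is bounded away from zero outside any neighborhood of 1, so $Z\to1$ in probability. As $N$ is monotone, it follows that

$$\sup_{0\le x\le2\sqrt d}\frac{|N(x)-x|}{\sqrt d}\to0\quad\text{in probability.}\tag{5}$$

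Now let $r=\lfloor\sqrt{2d}\rfloor$, and use the thresholds $n_i=2d(r+1-i)_+/(r(r+1))$, whose sum is $d$. Write $F=F(n)$, and redefine $Z=\sum_iN(n_i)/d$, which again has mean 1. By (5), $Z\to1$ in probability. Applying (4) with $x_i=N(n_i)$ gives

$$Y:=\sqrt d\,(F-e^{-Z})\mathbf 1_{\{Z<2\}}\to-\kappa/e\quad\text{in probability.}$$

To pass to expectations, put $z_i=N(n_i)/b_i$ for $i\le r$, and take $d$ so large that $r\le d/2$. Since $|(1-z)_+-e^{-z}|\le z^2/2$ for $z\ge0$, on the event $Z<2$ we have

$$\big|F-e^{-\sum_i z_i}\big|\le\frac12\sum_i z_i^2\le\frac{4N(n_1)}d,\qquad0\le\sum_i z_i-Z\le\frac{4r}d.$$

Hence $|Y|\le4(N(n_1)+r)/\sqrt d$. The nonnegative variable $N(n_1)/\sqrt d$ tends to $\sqrt2$ in probability, and its mean has the same limit, so it converges in $L^1$. Therefore $Y$ is uniformly integrable, and $EY\to-\kappa/e$.

Finally, $e^{-z}\mathbf 1_{\{z<2\}}\ge(2-z)/e$ for all $z\ge0$, so

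$$M_d\ge EF\ge E\big[e^{-Z}\mathbf 1_{\{Z<2\}}\big]+\frac{EY}{\sqrt d}\ge\frac1e-\frac{\kappa+o(1)}{e\sqrt d}.$$

The formula for $\delta(d)$ follows from (1). $\Box$

## 3 Booby Trap Game on a Network with Many Traps

A *network* $Q$ is a finite connected graph whose edges, called *arcs*, are open intervals of positive length. Loops and parallel arcs are allowed, and the degree of a node is the number of arc ends at it. We write $\lambda$ for length, and take $\lambda(Q)=1$ unless we say otherwise. The defender chooses $k$ points. The attacker chooses a connected set $S$, and receives $\lambda(S)$ if $S$ contains none of the points and 0 otherwise. We allow traps to coincide, which gives the defender no advantage.

The game has a value $V_k$, and the defender has an optimal strategy. This follows from the minimax theorem of Alpern and Gal (1988), which gives both conclusions when the minimizer's pure strategies form a compact Hausdorff space on which the bounded payoff is lower semicontinuous. The theorem applies when the attacker is restricted to closed sets. The restriction loses nothing, since every connected set contains closed connected sets of almost the same length.

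Define

$$\Delta=\sum_{\text{nodes }v}\delta(\deg v),\qquad R=\sum_{\text{arcs }a}\frac1{\lambda(a)},$$

where $R$ always refers to the network of length 1. In the proofs we rescale the network so that the payoff of interest is $1/4$. A line then needs one trap per unit length.

### 3.1 Defender's Spacing Strategy

The defender wants to play optimally at all junctions at once, to keep her traps almost evenly spaced along each arc, and to use exactly $k$ traps. To reconcile these aims she must change the offset gradually along an arc, while keeping it exactly uniform. The following lemma adapts Brenier's (1989) construction of a generalized incompressible flow on a torus.

**Lemma 7.** Let $X$ and $W$ be uniform on $[0,1]$, with any joint distribution. Using additional randomness, one can define variables $\Theta_0=X,\Theta_1,\dots,\Theta_{10}=W$, each uniform on $[0,1]$, such that $|\Theta_{j+1}-\Theta_j|\le1/5$.

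*Proof.* On the circle $\mathbb R/2\mathbb Z$, let $\tau$ be the distance from 0. This map is 1-Lipschitz, and it takes a uniform point of the circle to a uniform point of $[0,1]$. Give $X$ and $W$ independent random signs to obtain uniform points $\tilde X$ and $\tilde W$ of the circle.

Let $Z$ be a uniform point of the circle, independent of everything else. Choose $D,D'\in[-1,1)$ so that $\tilde X+D=\tilde W+D'=Z$ on the circle. Then $D$ is independent of $\tilde X$, and $D'$ is independent of $\tilde W$. Hence the variables

$$\Theta_j=\tau(\tilde X+jD/5),\qquad\Theta_{10-j}=\tau(\tilde W+jD'/5),\qquad j=0,\dots,5,$$

are uniform. The two definitions of $\Theta_5$ agree, and each step is at most $1/5$. $\Box$

Suppose now that $\lambda(Q)=k-\Delta$ and that every arc has length at least 22. The *spacing strategy* has three steps.

1. Lay end to end one segment of length $\lambda(a)$ for each arc $a$, and one of length $\delta(\deg v)$ for each node $v$. They fill $[0,k]$. Choose $T$ uniformly in $[0,1]$ and mark $T,T+1,\dots,T+k-1$. A mark in the segment of an arc becomes a trap at the corresponding point of that arc. A mark in the segment of a node becomes a trap at that node.

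2. For each node $v$, with degree $d$, put $q=1-\delta(d)$ and independently draw a vector $U$ with $g(U)=M_d$. If $d\le3$, use the first $d$ coordinates of the vector in Lemma 4(a). For the $i$th arc end at $v$, set $X_i=qU_i$ if $v$ has no trap, and $X_i=q+(1-q)U_i$ otherwise. Since $v$ is trapped with probability $1-q$, each $X_i$ is uniform on $[0,1]$.

3. After Step 1, the first eleven traps from this arc end lie at distances $j+W_i$, for $j=0,\dots,10$, where $W_i$ is uniform on $[0,1]$. Apply Lemma 7 to $X_i$ and $W_i$, and move these traps to the distances $j+\Theta_j$.

Step 3 acts only within distance 11 of an arc end, so the changes at different ends do not interfere.

**Lemma 8.** If $\lambda(Q)=k-\Delta$ and every arc has length at least 22, then the spacing strategy holds the attacker to $1/4$. If, in addition, all degrees are at most 3, then a connected set of length $x$ avoids the traps with probability at most $1-x$ when $x\le2/3$, and at most $6/(25x)$ when $x>2/3$.

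*Proof.* Step 3 preserves the distribution of each trap it moves. Hence the expected number of traps in an interval of an arc equals its length. Consecutive traps on an arc are between $4/5$ and $6/5$ apart, and there is a trap within distance 1 of each end. A set that contains a whole arc therefore earns nothing, and two cases remain.

First, let $S$ be an interval of length $x$ inside an arc. If $x<4/5$, it contains at most one trap, so it avoids the traps with probability $1-x$. If $4/5\le x\le6/5$, this probability is at most $1/5$, and the payoff is at most $6/25$. If $x>6/5$, the payoff is zero. Since $x(1-x)\le2/9<6/25$ for $x\ge2/3$, all the claims hold for $S$.

Second, let $S$ consist of a node $v$ and initial segments of lengths $y_1,\dots,y_d$ of the arc ends at $v$. The first traps are at distances $X_1,\dots,X_d$, so the payoff is at most

$$\Big(\sum_i y_i\Big)\,q\,P(U>y/q)\le q^2M_d=\frac14.$$

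If $d\le3$, then $q=1$, and the further claims follow from Lemma 4(a). $\Box$

### 3.2 Traps Needed near a Node

The defender might hope to pay less than $\delta(d)$ by placing her extra traps near the node, perhaps unevenly among the arcs. The next lemma rules this out. In it, $H$ stands for the event that the node is trapped, $X_i$ for the distance to the first trap on arc $i$, and $c_i$ for the surplus of traps on that arc.

**Lemma 9.** Let $H$ be an event, let $X_1,\dots,X_d$ be random variables, and let $c_1,\dots,c_d\ge0$. Suppose that for all $y\in[0,1]^d$,

$$P(X_i\le y_i)\le y_i+c_i\ \text{ for each }i,\qquad\Big(\sum_i y_i\Big)P(H^c,\ X>y)\le\frac14.$$

Then $P(H)+\sum_i c_i\ge\delta(d)$.

*Proof.* Put $q=1-P(H)-\sum_i c_i$. We may assume that $q>0$, and we may enlarge the probability space with independent uniform variables.

Let $F_i$ be the distribution function of $X_i$. Choosing $Y_i$ uniformly between $F_i(X_i-)$ and $F_i(X_i)$ gives a variable that is uniform on $[0,1]$; this is the distributional transform (Rüschendorf, 2009). For $y\in[0,1]$, the inequality $X_i\le y$ implies $Y_i\le y+c_i$.

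The event that $H$ fails and $Y_i>c_i$ for all $i$ has probability at least $q$. Choose a subevent $A$ of probability exactly $q$. The conditional distribution function $G_i(t)=P(Y_i\le t\mid A)$ is continuous, and it satisfies $G_i(qu+c_i)\le u$ for $u\in[0,1]$.

Given $A$, each $U_i=G_i(Y_i)$ is uniform on $[0,1]$, and $X_i\le qu_i$ implies $U_i\le u_i$. Taking $y=qu$ in the hypothesis, we obtain

$$\frac14\ge q\Big(\sum_i u_i\Big)P(A,\ X>qu)\ge q^2\Big(\sum_i u_i\Big)P(U>u\mid A).$$

Maximizing over $u$ gives $q^2M_d\le1/4$, that is, $1-q\ge\delta(d)$. $\Box$

### 3.3 Bounds on the Value

We will use the following estimate twice. If $x\ge1$ and $m$ is an integer nearest to $2x$, then

$$m\Big(1-\frac m{4x}\Big)=x-\frac{(m-2x)^2}{4x}\ge x-\frac1{16x}.\tag{6}$$

**Theorem 10.** Let $Q$ be a network of length 1 in which every arc has length at least $23/k$. Then

$$k-\Delta\le\frac1{4V_k}\le k-\Delta+\frac R{3k}.$$

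In particular, for every fixed network, as $k\to\infty$,

$$V_k=\frac1{4k}+\frac{\Delta}{4k^2}+O(k^{-3}).$$

*Proof.* There are at most $k/23$ arcs, and hence at most $k/46$ nodes of degree 4 or more. By Theorem 5, $\Delta\le k/46$. If we rescale $Q$ to have length $k-\Delta$, every arc has length at least 22. Lemma 8 then gives $(k-\Delta)V_k\le1/4$, which is the first inequality.

For the second, rescale $Q$ to have length $L=1/(4V_k)\ge k-\Delta$. Here $V_k>0$, since the attacker can choose at random among $k+1$ disjoint intervals. Fix an optimal strategy for the defender, which now holds the attacker to $1/4$. Let $\mu(B)$ be the expected number of traps in a set $B$, so that $\mu(Q)=k$.

An interval of length $y$ must contain a trap with probability at least $1-1/(4y)$. Splitting an interval $I$ of length $x\ge1$ into $m$ equal parts and using (6), we get

$$\mu(I)\ge x-\frac1{16x}.\tag{7}$$

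Cut each arc at its midpoint. Identify a half-arc $i$ with $(0,h_i)$, measured from its node, and note that $h_i\ge11$. Define

$$c_i=\mu((0,h_i))-h_i+\frac1{16(h_i-1)}.$$

Applying (7) to $(y,h_i)$ shows that $\mu((0,y])\le y+c_i$ for $0\le y\le1$. The case $y=0$ shows that $c_i\ge0$.

Fix a node $v$, and let $H$ be the event that $v$ is trapped. For each half-arc $i$ at $v$, let $X_i$ be the position of its first trap, or $h_i$ if it has none. Then $P(X_i\le y)\le y+c_i$ for $0\le y\le1$. The other hypothesis of Lemma 9 holds because the attacker may take $v$ together with the segments $(0,y_i]$. Therefore

$$\mu(\{v\})+\sum_{i\text{ at }v}c_i\ge\delta(\deg v).$$

Summing over the nodes, and using $h_i-1\ge10h_i/11$, gives

$$k\ge L+\Delta-\sum_i\frac1{16(h_i-1)}\ge L+\Delta-\frac{11R}{40L}.$$

Since $L\ge45k/46$, we have $11R/(40L)\le R/(3k)$, and the second inequality follows. $\Box$

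The attacker's relative gain over the line vanishes on a fixed network, but it can persist if the network grows with $k$. Take a tree with $m=k/70+O(1)$ equal arcs whose internal nodes all have degree 5. Then $\Delta=\delta(5)(m-1)/4$ and $R=m^2$. Since $\delta(5)/4>1/210$, Theorem 10 gives $\liminf 4kV_k>1$ along this sequence of trees.

## 4 Booby Trap Game on a Tree with Many Traps

This section determines, for large $k$, the trees on which the attacker needs only a single partition.

### 4.1 Attacker's Partition Strategies

A *partition strategy* randomizes over the parts of one finite partition of $Q$ into connected sets. On any network, such a strategy guarantees at most $1/(4k)$. Indeed, the defender can lay the parts end to end and play as on a line, which traps a part of length $x$ with probability $\min\{1,kx\}$.

Given $m>k$ disjoint connected sets of positive lengths $y_1,\dots,y_m$, the attacker can choose the $i$th with probability proportional to $1/y_i$, as in the box game of Lidbetter and Lin (2020). At most $k$ of the sets are trapped, so he guarantees $(m-k)/\sum_i(1/y_i)$. Define

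$$P_k=\max\frac{m-k}{\sum_{i=1}^m1/y_i},\tag{8}$$

where the maximum is over all such families. Any family can be enlarged to a partition by attaching each component of its complement to an adjacent member, so it is enough to consider partitions.

The maximum is attained. The ratio is at most $(m-k)/m^2$, so only finitely many $m$ matter. For each $m$, there are finitely many ways to assign the nodes to parts and to order the parts along the arcs. For each of these, the cut positions range over a compact set, on which the ratio is continuous if it is read as 0 when a length vanishes.

### 4.2 When a Partition Strategy Is Optimal

The following lemma is a continuous form of the known duality for subtrees. We include the greedy argument of Frank (1976) for completeness.

**Lemma 11.** Let $w$ be a nonnegative function on the nonempty closed connected subsets of a tree $Q$. Suppose that $\sum_iw(S_i)\le k$ for every finite disjoint family. Then there is a measure $\mu$ on $Q$, of total mass $k$, with $\mu(S)\ge w(S)$ for all such sets $S$.

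*Proof.* The measures of mass $k$ form a weakly compact set, and each constraint defines a closed subset of it. It is therefore enough to satisfy the constraints for finitely many sets $S_1,\dots,S_m$.

Choose a root, and let $t_i$ be the point of $S_i$ nearest to it. Number the sets so that the distance from $t_i$ to the root is nonincreasing. For $i<j$, the sets $S_i$ and $S_j$ meet if and only if $t_i\in S_j$. For $j=1,\dots,m$ in turn, put at $t_j$ the mass

$$z_j=\Big(w(S_j)-\sum_{i<j:\ t_i\in S_j}z_i\Big)_+.$$

This satisfies all $m$ constraints.

Now go through the indices in reverse order, and select $S_j$ if $z_j>0$ and $t_j$ lies in no set already selected. The selected sets are disjoint, and each satisfies $w(S_j)=\sum_{i\le j:\ t_i\in S_j}z_i$. Every positive $z_i$ occurs in one of these sums. Hence $\sum_i z_i\le k$, and the remaining mass can be put anywhere. $\Box$

Such a measure specifies only the expected number of traps in each set. With several traps this is not enough, because two traps may fall in the same set. The second part of Lemma 8 controls this waste when all degrees are at most 3.

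**Theorem 12.** Let $Q$ be a network of length 1, and let $k\ge23R$.

(a) If $Q$ has a node of degree at least 4, then $V_k>1/(4k)$, and no partition strategy is optimal.

(b) If $Q$ is a tree with maximum degree at most 3, then $V_k=P_k$, and a partition strategy is optimal.

*Proof.* Every arc has length at least $1/R\ge23/k$. In case (a), we have $\Delta\ge\delta(4)>1/69\ge R/(3k)$. Theorem 10 gives $V_k>1/(4k)$, which no partition strategy can guarantee.

In case (b), we must show that $V_k\le P_k$. Rescale $Q$ to have length $L=1/(4P_k)\ge k$, and put $\varepsilon=L-k$. By (8), any disjoint connected sets of positive lengths $y_i$ satisfy

$$\sum_i\Big(1-\frac1{4y_i}\Big)\le k.\tag{9}$$

For families of at most $k$ sets, this holds trivially. Splitting each arc into equal intervals as in (6), we obtain $L-R/(16L)\le k$. Hence $0\le\varepsilon\le R/(16k)<1/36$.

Set $w=0$ on single points. For a closed connected set $S$ of length $y>0$, define

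$$w(S)=\max\Big\{0,\ 1-\frac1{4y},\ y-\varepsilon\Big\}\le y.$$

Consider a finite disjoint family. If some member has $w=y-\varepsilon$, the total weight is at most $L-\varepsilon=k$. Otherwise it is at most $k$ by (9), applied to the members of positive weight. Lemma 11 now provides a measure $\mu$ of mass $k$ with $\mu(S)\ge w(S)$.

Next we use $\mu$ as a new length. Assign each node to one incident arc. Let $Q'$ be the tree with the same graph as $Q$, in which the length of an arc is the $\mu$-mass of that arc and of the nodes assigned to it. Then $Q'$ has length $k$, and each of its arcs has length at least $23-\varepsilon>22$.

Define $\varphi:Q'\to Q$ by fixing the nodes and using, on each arc, the quantile function of the mass assigned to that arc. This map carries length to $\mu$ and is monotone on each closed arc. Consequently, if $S\subseteq Q$ is connected, then $\varphi^{-1}(S)$ is connected and has length $\mu(S)$.

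Since $\Delta=0$, the defender can run the spacing strategy on $Q'$ and plant the images of its traps under $\varphi$. Let $S$ be a closed connected set of length $y>0$, and put $x=\mu(S)$. If $x\le2/3$, Lemma 8 bounds its payoff by $y(1-x)\le1/4$, because $x\ge1-1/(4y)$. If $x>2/3$, then $y\le x+\varepsilon$, and Lemma 8 bounds the payoff by

$$\frac{6(x+\varepsilon)}{25x}\le\frac6{25}\Big(1+\frac{3\varepsilon}2\Big)\le\frac14.$$

Undoing the rescaling gives $V_k\le1/(4L)=P_k$. $\Box$

### 4.3 Symmetric Star with Three Arcs

Our last result solves an example, which shows that the error $O(k^{-3})$ in Theorem 10 cannot be improved in general.

**Corollary 13.** On the star with three arcs of length $1/3$, for $k\ge207$,

$$V_k=\begin{cases}\dfrac{2k}{8k^2+1}&\text{if }k\equiv1\pmod3,\\[2mm]\dfrac1{4k}&\text{otherwise.}\end{cases}$$

*Proof.* Here $R=9$, so $V_k=P_k\le1/(4k)$ by Theorem 12. If $k\not\equiv1\pmod3$, cut $\lfloor2k/3\rfloor$ intervals of length $1/(2k)$ from the outer end of each arc. What remains at the center has length 0 or $1/(2k)$. This gives $2k$ equal parts, which guarantee $1/(4k)$.

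Otherwise, write $2k=3n-1$. In a partition into $2k$ parts, $3n-2$ parts miss the center, so some $n$ of them lie in one arc. Let their total length be $x\le1/3$. By the Cauchy–Schwarz inequality,

$$\sum_i\frac1{y_i}\ge\frac{n^2}x+\frac{(2n-1)^2}{1-x}\ge3n^2+\frac32(2n-1)^2=4k^2+\frac12.$$

The second inequality holds because the middle expression decreases for $x\le n/(3n-1)$. Equality is attained by cutting one arc into $n$ equal parts, and the path formed by the other two into $2n-1$ equal parts. The resulting guarantee is $2k/(8k^2+1)$.

A partition into $m\ne2k$ parts gives a ratio in (8) of at most $(m-k)/m^2\le(k+1)/(2k+1)^2$, which is no larger. $\Box$

## 5 Conclusions

On a fixed network with many traps, the value is determined up to $O(k^{-3})$ by the node degrees, and the spacing strategy is optimal to that accuracy. A junction of three arcs costs the defender nothing at this order, while every larger junction costs her a positive fraction of a trap, always less than $1-\sqrt e/2$. For large $k$, the same threshold separates the trees on which a partition strategy is optimal from those on which none is.

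We have not found a closed form for $M_d$ when $d\ge6$. It can be computed to any accuracy: restricting the $u_i$ to multiples of $1/m$ gives a finite linear program, and rounding down changes the answer by at most $d/m$. Our lower bound on the value of a general network obtains the attacker's strategy through the minimax theorem, and an explicit description would be useful. Finally, we have not optimized the condition $k\ge23R$, and it remains to determine how many traps are needed before the distinction in Theorem 12 takes hold.

## References

Alpern, S. and Gal, S. (1988). A mixed-strategy minimax theorem without compactness. *SIAM Journal on Control and Optimization*, 26:1357–1361.

Alpern, S. and Gal, S. (2003). *The Theory of Search Games and Rendezvous*. Kluwer.

Bárány, I., Edmonds, J., and Wolsey, L. A. (1986). Packing and covering a tree by subtrees. *Combinatorica*, 6:221–233.

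Brenier, Y. (1989). The least action principle and the related concept of generalized flows for incompressible perfect fluids. *Journal of the American Mathematical Society*, 2:225–255.

Frank, A. (1976). Some polynomial algorithms for certain graphs and hypergraphs. In *Proceedings of the Fifth British Combinatorial Conference*, pages 211–226.

Hammersley, J. M. and Morton, K. W. (1956). A new Monte Carlo technique: antithetic variates. *Proceedings of the Cambridge Philosophical Society*, 52:449–475.

Lidbetter, T. and Lin, K. Y. (2020). A search game on a hypergraph with booby traps. *Theoretical Computer Science*, 821:57–70.

Lidbetter, T. and Lin, K. Y. (2024). A booby trap game. arXiv:2412.01688. Journal version in *Operations Research*, doi:10.1287/opre.2024.1518.

Madow, W. G. (1949). On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 20:333–354.

McKay, M. D., Beckman, R. J., and Conover, W. J. (1979). A comparison of three methods for selecting values of input variables in the analysis of output from a computer code. *Technometrics*, 21:239–245.

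Puccetti, G. and Wang, R. (2015). Extremal dependence concepts. *Statistical Science*, 30:485–517.

Rostami, S. (2026). The booby trap game on trees and beyond. arXiv:2612.38048.

Rüschendorf, L. (2009). On the distributional transform, Sklar's theorem, and the empirical copula process. *Journal of Statistical Planning and Inference*, 139:3921–3927.
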